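# Learning from Queries and Examples When the Determination Tree Is Hidden

Claude

*Autonomous unpublished manuscript*

## Abstract

A determination tree tells a learner how unobserved attributes are built from observed ones. This paper asks when the learner can do without it. Fix a finite set of attribute values and a finite basis of gates that contains the minimum and all unary maps. We prove a dichotomy. If no gate has a certain small pattern in its table, then trees over the basis can be learned in polynomial time from random examples and membership queries, under every distribution, without knowing the tree. Otherwise, learning them is equivalent to learning arbitrary Boolean formulas with membership queries, which is intractable under standard cryptographic assumptions. The learning algorithm outputs a circuit rather than a tree. It also learns read-once formulas over any fixed finite group, quasigroup or field.

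## 1 Introduction

Prior knowledge can save a learner both examples and computation. Tree-structured bias (Russell, 1989) is a setting in which the saving can be measured. The target is computed by a tree of small gates, the intermediate values are unobservable, and the learner is told the tree but not the gates. Tadepalli (1993) showed that, for Boolean attributes, this knowledge permits efficient learning from examples and membership queries. He asked under what conditions the tree itself can be learned, and he proposed the study of restricted classes of non-Boolean gates.

For Boolean gates of constant fan-in, the tree need not be given (Bshouty, Hancock and Hellerstein, 1995a). For attributes with any fixed number of values, learning is efficient if the tree is given (see Capelli et al., 2026). We study many-valued attributes on an unknown tree. To our knowledge, distribution-free algorithms for this case were known only for particular algebraic operations, notably those of a field.

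This paper classifies all finite bases that contain the standard connectives of many-valued logic, namely the minimum and the unary maps. The classification depends on one local property of a gate's table, which we call *locking*. A basis with no locking gate is learnable in polynomial time without the tree. A single locking gate makes the problem as hard as learning general Boolean formulas. Boolean gates are never locking, because the pattern needs three values. Arithmetic modulo 3 falls on the learnable side. Addition modulo 4 and the three-valued median fall on the hard side.

The main contribution is the learning algorithm, which makes no attempt to find the tree. It rewrites its examples, a few attributes at a time, until one more attribute is constant on all of them. A rewriting step may reflect a false picture of the tree, but we prove that no choice of steps leads to a dead end.

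Two conditional lower bounds complete the picture. The first shows that the exponent of the running time has the right order in the parameter that governs it. The second concerns the original Boolean model. Assuming that one-way functions exist and that juntas are hard to learn, Tadepalli's running time, polynomial in $n$ and $2^k$ for fan-in $k$, cannot be achieved without the tree.

## 2 Tree-structured Bias with Many Values

Input attributes range over a fixed finite alphabet $\Sigma\supseteq\{0,1\}$. Intermediate attributes range over $D=\{0,\ldots,q-1\}$, where $q\ge2$. A *gate* is a function $g:D^l\to D$. A *basis* $\mathcal B$ is a finite set of gates, and $k\ge2$ denotes a bound on their fan-in. A basis is *standard* if it contains the binary minimum and every map $D\to D$.

**Definition 1** *A $\mathcal B$-tree is a rooted tree with a gate of $\mathcal B$ at each internal node. Each leaf holds either a constant or an arbitrary map $\Sigma\to D$ applied to one input attribute. No input attribute occurs at two leaves. The space $\mathcal F_{\mathcal B}$ consists of the functions $\Sigma^n\to\{0,1\}$ obtained by applying an arbitrary map $D\to\{0,1\}$ to the root of a $\mathcal B$-tree.*

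The input attributes below a node are its *terminals*. The *attribute at a node* is the function of its terminals that the node computes.

For vectors $x$ and $y$, the *interval* $[x,y]$ is the set $\prod_j\{x_j,y_j\}$ of all their hybrids. Their *distance* is the number of positions in which they differ.

**Definition 2** *A* **lock** *of a function $A$ is a pair $x\ne y$ such that, on $[x,y]$, the value $A(x)$ is taken only at $x$ and the value $A(y)$ only at $y$. Its length is the distance between $x$ and $y$.*

The basic example is the *consensus* of $L$ bits. It equals 0 if all the bits are 0, equals 1 if all are 1, and otherwise equals a third value $\bot$. It has a lock of length $L$. A two-valued function has no lock longer than 1.

For $\lambda\ge1$, let $\mathcal F(q,k,\lambda)$ be the space of functions computed as in Definition 1 by trees with arbitrary gates of fan-in at most $k$, in which no node's attribute has a lock longer than $\lambda$.

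The next definition describes the gates that can lengthen a lock repeatedly.

**Definition 3** *A gate $g:D^l\to D$ is* **locking** *if there are $a,b\in D^l$ at distance at least 2, a position $i$ with $a_i\ne b_i$, and a value $c\notin\{a_i,b_i\}$, with the following property. Put $Y_i=\{a_i,b_i,c\}$, and $Y_j=\{a_j,b_j\}$ for $j\ne i$. Then on $Y_1\times\cdots\times Y_l$, the value $g(a)$ is taken only at $a$ and the value $g(b)$ only at $b$.*

This can be checked in time polynomial in the size of the gate's table. A binary gate is locking when its table, or the transpose, has the following subtable, where $\alpha\ne\beta$ and no starred entry equals $\alpha$ or $\beta$.

| | $a_2$ | $b_2$ |
|---|---|---|
| $a_1$ | $\alpha$ | $*$ |
| $b_1$ | $*$ | $\beta$ |
| $c$ | $*$ | $*$ |

The following gates are not locking.

- Unary gates, and gates that take at most two values.
- The minimum, and likewise the maximum. In fact the minimum has no lock of length 2. If $a$ and $b$ differ in both positions, take the one that contains the least of the four entries. Changing its other entry leaves the minimum unchanged.
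- The switch $g(s,y_0,\ldots,y_{q-1})=y_s$. If $a$ and $b$ are at distance at least 2, they differ in a data position that one of them does not select.
- Addition and multiplication modulo 3, for $q=3$. The value 0 occurs at least twice in every $3\times2$ subtable. A column with a nonzero entry lists all of $D$. So the two columns cannot each hold a unique entry.

The following gates are locking.

- Addition modulo $q\ge4$. Take $a=(0,0)$, $b=(2,1)$, $i=1$, $c=1$.
- Multiplication in a field of order $q\ge4$. Take $a=(1,1)$, $b=(\gamma,\gamma)$, $i=1$, $c=0$, where $\gamma$ is a primitive element.
- The median of three arguments, for $q\ge3$. Take $a=(0,0,1)$, $b=(2,2,1)$, $i=1$, $c=1$.

## 3 The PAC Learning Framework

The learner receives labelled examples $(x,F(x))$, where $F$ is the target and the points $x$ are drawn independently from an unknown distribution $P$. It may also call the oracle MEMBER, which returns $F(x)$ for any $x$ it chooses. It knows the function space, but nothing about the target's tree.

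**Definition 4** *A function space is* **learnable** *if some algorithm, given $n$, $\epsilon$ and $\delta$, does the following for every target $F$ in the space and every $P$. It runs in time polynomial in $n$, $1/\epsilon$ and $1/\delta$, and with probability at least $1-\delta$ it outputs a circuit $G$ with $P(G(x)\ne F(x))\le\epsilon$.*

Unlike Tadepalli (1993), we do not require $G$ to belong to the space. When the targets are arbitrary Boolean formulas, the learner is also given a bound $s$ on their size and may take time polynomial in $s$.

We use three published results.

*Occam's razor* (Blumer et al., 1987). Let $H$ be a finite set of functions, and draw $m\ge\frac1\epsilon(\ln|H|+\ln\frac1\delta)$ examples. With probability at least $1-\delta$, every member of $H$ consistent with them has error at most $\epsilon$.

*Hardness of formulas* (Angluin and Kharitonov, 1995). Boolean formulas are not learnable, even with membership queries, if any one of the following is intractable: deciding quadratic residuosity modulo a composite, inverting RSA, or factoring Blum integers.

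*Signatures* (Rompel, 1990; see Goldreich, 2004). If one-way functions secure against polynomial-size circuits exist, then there is a signature scheme, with deterministic and stateless signing and verification, that has the following property. A polynomial-size circuit, given the public key and a signing oracle, has negligible probability of producing a valid signature on a message that it did not submit. Only Theorem 14 uses this result.

## 4 The Learning Algorithm

Fix $q$, $k$ and $\lambda$, and put
$$d=\lambda\binom q2,\qquad K=kd .$$
Constants in $O(\cdot)$ in this section may depend on these parameters and on $\Sigma$.

A natural plan is to find input attributes that behave like siblings and merge them into one many-valued attribute. However, attributes far apart in the tree may behave like siblings on the sample. After merging them, the learner may face a function with no good tree at all.

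Fixing an attribute to a constant carries no such risk, since the restricted function is computed by the same tree. Our algorithm therefore makes progress only by fixing attributes. It rewrites the examples so that they follow the restriction and keep their labels.

Write $x_S$ for the projection of $x$ onto a set $S$ of positions, and $x[S\leftarrow u]$ for the result of overwriting those positions with $u$. A **rule** consists of a set $S$, a position $i\in S$, a symbol $c\in\Sigma$, and a map $\rho:\Sigma^S\to\Sigma^S$ with $\rho(u)_i=c$ for all $u$. It rewrites $x$ to $x[S\leftarrow\rho(x_S)]$. The algorithm, shown in Table 1, accepts any small rule that preserves the labels of its current examples.

```
Procedure Eliminate(E)

; E is a list of labelled examples.
; R is the set of free positions. z holds the fixed values.

  R := {1,...,n};  Rules := the empty list;
  While |R| > d
    Find S ⊆ R with |S| ≤ K, i ∈ S and c ∈ Σ such that,
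      for each u ∈ Σ^S, there is ρ(u) ∈ Σ^S with ρ(u)_i = c and
      MEMBER(e[S ← ρ(u)]) = label(e) for all e ∈ E with e_S = u;
    Append (S, i, c, ρ) to Rules;
    Replace each e ∈ E by e[S ← ρ(e_S)], keeping its label;
    z_i := c;  R := R − {i};
  End While;

; Tabulate the function that remains.

  For each u ∈ Σ^R
    Table(u) := MEMBER(the point equal to u on R and to z elsewhere);
  End For;

  Output G, where G(x) applies Rules to x in order
    and returns Table(x_R);
End Eliminate;
```

Table 1: Learning without the determination tree

For example, let $F=(x_1\wedge x_2)\vee(x_3\wedge x_4)$, so that $d=1$ and $K=2$. Let the examples be 1100 and 0011, both positive, and 0000, negative. Setting $x_1$ to 1 preserves all three labels, and so does then setting $x_3$ to 1. The examples are now 1110, 1011 and 1010. Next, the rule $(x_2,x_4)\mapsto(x_2\vee x_4,0)$ fixes $x_4$, and the output is $G=x_2\vee x_4$. The first two rules are false in general, and the third combines attributes that are not siblings. Yet $G$ is consistent with the sample.

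To show that the search always succeeds, we first show that a function with short locks takes all of its values in one small subcube.

**Lemma 5** *Suppose $A:\Sigma^S\to D$ has no lock longer than $\lambda$. Then there are $z\in\Sigma^S$ and $J\subseteq S$, with $|J|\le d$, such that every value of $A$ is taken at a point that agrees with $z$ outside $J$.*

**Proof:** We begin with an observation. If $A(x)\ne A(y)$, then $[x,y]$ contains points $x'$ and $y'$ at distance at most $\lambda$ with $A(x')=A(x)$ and $A(y')=A(y)$. Indeed, take a closest pair in $[x,y]$ with these two values. Any further point of $[x',y']$ with one of the two values would give a closer pair, so $x',y'$ is a lock.

We now maintain a point $z$, a set $J$, and a set $V$ of values. The invariant is that $|J|\le\lambda\binom{|V|}2$ and that each $\alpha\in V$ is taken at a point $x^\alpha$ agreeing with $z$ outside $J$. Start with any $z$, with $J=\emptyset$ and $V=\{A(z)\}$.

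Suppose $A$ takes a value $\beta\notin V$. Among the points with value $\beta$, let $y$ be one that differs from $z$ in the fewest positions outside $J$. For each $\alpha\in V$, the observation gives $u^\alpha,v^\alpha\in[x^\alpha,y]$ at distance at most $\lambda$, with $A(u^\alpha)=\alpha$ and $A(v^\alpha)=\beta$.

Outside $J$, each entry of $v^\alpha$ comes from $z$ or from $y$. So the positions outside $J$ where $v^\alpha$ differs from $z$ are among those where $y$ does. By the choice of $y$, they are all of those positions. Thus $v^\alpha$ agrees with $y$ outside $J$, and $u^\alpha$ differs from $y$ in at most $\lambda$ positions outside $J$.

Add these positions to $J$, for all $\alpha\in V$. Replace $z$ by $y$, and add $\beta$ to $V$. The points $u^\alpha$ and $y$ take all the values in the new $V$, and $J$ has grown by at most $\lambda$ times the old size of $V$. The invariant is therefore preserved. The process ends with $V$ equal to the range of $A$, which has at most $q$ elements. •

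**Lemma 6** *Let $F\in\mathcal F(q,k,\lambda)$. Let $X$ be the subcube obtained by fixing the positions outside a set $R$ to arbitrary values, where $|R|>d$. Then some rule with $S\subseteq R$ and $|S|\le K$ preserves the value of $F$ at every point of $X$.*

**Proof:** If some position in $R$ occurs at no leaf, the rule that sets it to 0 suffices. Otherwise the root has more than $d$ terminals in $R$. Choose a node that has more than $d$ terminals in $R$, while each of its children has at most $d$. It is not a leaf, since $d\ge1$. The set $S$ of its terminals in $R$ satisfies $d<|S|\le kd$.

On $X$, the attribute at this node is a function $A:\Sigma^S\to D$. A lock of $A$ extends, by the fixed values, to a lock of the unrestricted attribute with the same length. So Lemma 5 applies and gives $z$ and $J$. Choose $i\in S-J$ and put $c=z_i$. For every $u\in\Sigma^S$ there is then a $\rho(u)$ with $\rho(u)_i=c$ and $A(\rho(u))=A(u)$. The positions in $S$ affect $F$ only through $A$, so this rule preserves $F$ on $X$. •

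**Theorem 7** *For every target in $\mathcal F(q,k,\lambda)$ and every list of $m\ge1$ examples, Eliminate outputs a function consistent with the examples. It uses $O(mn^{K+1})$ queries and $O(mn^{K+2})$ steps.*

**Proof:** Before each iteration, every current example agrees with $z$ outside $R$, and its label is the value of $F$ at that point. This holds initially. An iteration preserves it because the chosen rule changes only free positions, sets position $i$ to $c$, and has passed the membership tests.

Lemma 6 holds whatever values have been fixed. It therefore supplies a rule that passes the tests, whether or not the earlier rules were valid away from the sample. So the search never fails, and the loop ends within $n$ iterations.

On an original example, $G$ repeats the rewriting done by the algorithm. It then returns the value of $F$ at the resulting point, which is the example's label.

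Each iteration tries $O(n^K)$ triples $(S,i,c)$. For each triple, the images $\rho(u)$ are chosen separately for each $u$, using at most $m|\Sigma|^K$ queries in all. Writing a query takes $O(n)$ steps. •

**Theorem 8** *For fixed $q$, $k$ and $\lambda$, the space $\mathcal F(q,k,\lambda)$ is learnable, using*
$$m=O\!\left(\frac1\epsilon\Big(n\log n+\log\frac1\delta\Big)\right)$$
*random examples.*

**Proof:** The output consists of at most $n$ rules, each chosen from $O(n^K)$ possibilities, and a table of constant size. It is thus a circuit of size $O(n)$, and it lies in a set $H$, independent of the sample, with $\ln|H|=O(n\log n)$. Apply Theorem 7 and Occam's razor. •

For Boolean trees we have $\lambda=d=1$ and $K=k$. To apply the theorem to other bases, we need to know how a lock passes through a gate.

**Lemma 9** *Let $x,y$ be a lock of the attribute $A=g(A_1,\ldots,A_l)$. Let $a$ and $b$ be the vectors of the children's values at $x$ and $y$, and let $V_j$ be the set of values of $A_j$ on $[x,y]$. Call a child active if $x$ and $y$ differ on its terminals.*

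*(i) The projections of $x$ and $y$ onto the terminals of an active child form a lock of that child. In particular, $a_j\ne b_j$ exactly for the active children.*

*(ii) On $V_1\times\cdots\times V_l$, the value $g(a)$ is taken only at $a$ and the value $g(b)$ only at $b$.*

**Proof:** Suppose that $A_j$ takes the value $a_j$ at a second point of the projected interval. Substituting that point into $x$ gives a second point of $[x,y]$ with value $A(x)$, which is impossible. The same holds for $b_j$ and $y$, which proves (i).

The children have disjoint terminals, so every vector in $V_1\times\cdots\times V_l$ arises from a point of $[x,y]$. A vector other than $a$ arises from a point other than $x$, and likewise for $b$ and $y$. This proves (ii). •

**Theorem 10** *Let $\mathcal B$ be a finite basis, not necessarily standard. Then $\mathcal F_{\mathcal B}$ is learnable in each of the following cases.*

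*(a) No gate of $\mathcal B$ is locking.*

*(b) Each gate either is injective in each argument when the others are fixed, or is the multiplication of a field on $D$.*

*(c) For some $L_0\ge1$ and all $L>L_0$, no member of $\mathcal F_{\mathcal B}$ agrees on $\{0,1\}^L$ with the function "all $L$ bits are equal."*

**Proof:** By Theorem 8, it suffices to bound the length of the locks of $\mathcal B$-trees.

(a) We show by induction on the tree that locks have length at most $k$. At a leaf the length is 1. At an internal node with one active child, use Lemma 9(i) and induction. Suppose that at least two children are active. If the lock of some active child $i$ had length at least 2, its interval would contain a third point. Then $V_i$ would contain a value $c\notin\{a_i,b_i\}$, and Lemma 9(ii) would make $g$ locking. So each active child contributes length 1, and the total is at most $k$.

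(b) We show by induction that a lock on whose interval $A$ takes $r$ values has length at most $k^{r-2}$. At a leaf, $r=2$ and the length is 1.

Suppose only child $i$ is active. Then $A$ is an injective function of $A_i$ on the interval. For a product, this holds because $A(x)\ne A(y)$ forces the other factor to be nonzero. So $|V_i|=r$, and induction applies.

Suppose at least two children are active, and let $i$ be one of them. The gate is injective in argument $i$ when the others are fixed as in $a$, or when they are fixed as in $b$. For a product, this holds because one of the two values of the other factor is nonzero. By symmetry, assume the first case. Starting from $x$ and varying only the terminals of child $i$ within the interval, we obtain $|V_i|$ distinct values. None of these points is $y$, so none of the values is $A(y)$. Hence $|V_i|\le r-1$ for each active child, and the length is at most $k\cdot k^{r-3}$.

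All locks therefore have length at most $k^{q-2}$.

(c) Take a lock $x,y$ of length $L$ of a tree computing $A$. Where $x$ and $y$ agree, replace the leaf by its constant value. At each remaining position $j$, let the bits 0 and 1 stand for $x_j$ and $y_j$. Accept exactly the root values $A(x)$ and $A(y)$. This computes "all $L$ bits are equal," so $L\le L_0$. •

Case (b) covers all finite groups, quasigroups and fields, although only one bit of the root's value is observed. Taking a symmetric group shows that read-once permutation branching programs of constant width are learnable under every distribution, without knowing the order of the variables.

## 5 Hardness Results

We now show that a locking gate, together with the standard connectives, lets a tree simulate an arbitrary formula. Every variable is replaced by many copies, as in Kearns et al. (1987). A membership query could expose the tree by giving different values to different copies. To prevent this, each copy is spread over a secret group of inputs that must all agree.

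The constructions use Boolean inputs. For a larger $\Sigma$, the leaves and the simulation both read every symbol other than 1 as 0.

Let $t,L\ge2$, and arrange $n=NtL$ inputs in $N$ rows of length $tL$. For $w\in\{0,1\}^N$, let $\Delta(w)$ be the point whose $j$th row is constantly $w_j$. A *grouping* $\Pi$ divides each row into $t$ numbered groups of size $L$. A *disguise* of $\varphi:\{0,1\}^N\to\{0,1\}$ is a family of functions $F_\Pi$, one for each grouping, such that

- $F_\Pi(\Delta(w))=\varphi(w)$ for all $w$, and
- $F_\Pi(x)=0$ whenever $x$ is not constant on some group of $\Pi$.

**Lemma 11** *Suppose an algorithm learns every member of a disguise of $\varphi$ within $Q$ steps, with error $\epsilon$ and failure probability $\delta$. Then $\varphi$ can be learned from examples and membership queries in time polynomial in $Q$ and $n$, with error $\epsilon$ and failure probability at most $\delta+Qt^{1-L}$.*

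**Proof:** Run the algorithm for at most $Q$ steps. Convert each example $(w,\varphi(w))$ to $(\Delta(w),\varphi(w))$. Answer a query $\Delta(w)$ by querying $\varphi(w)$, and answer every other query with 0. If the algorithm outputs $G$, return $G\circ\Delta$.

This simulation does not involve a grouping. For the analysis, fix a simulated run and then choose $\Pi$ uniformly at random. A query $x$ outside the image of $\Delta$ has a nonconstant row. The answer 0 can be wrong for $F_\Pi$ only if the ones in that row form a union of groups. Their number must then be $jL$ with $0<j<t$, and the probability of the event is
$$\binom tj\Big/\binom{tL}{jL}\ \le\ \binom tj^{1-L}\ \le\ t^{1-L}.$$
Here we used $\binom{tL}{jL}\ge\binom tj^L$ and $\binom tj\ge t$.

Hence, with probability at least $1-Qt^{1-L}$, all the answers are correct for $F_\Pi$. In that case the simulated run equals the true run on $F_\Pi$ with the same coins and examples. For every $\Pi$, the true run fails with probability at most $\delta$. Finally, the error of $G$ on the converted distribution equals the error of $G\circ\Delta$ for $\varphi$. •

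**Theorem 12 (Dichotomy)** *Let $\mathcal B$ be a finite standard basis.*

*(a) If no gate of $\mathcal B$ is locking, then $\mathcal F_{\mathcal B}$ is learnable.*

*(b) If some gate of $\mathcal B$ is locking, then $\mathcal F_{\mathcal B}$ is learnable if and only if arbitrary Boolean formulas are learnable.*

*Hence, under any of the three assumptions of Angluin and Kharitonov, $\mathcal F_{\mathcal B}$ is learnable exactly when $\mathcal B$ has no locking gate.*

**Proof:** Part (a) is Theorem 10(a). For (b), let $g,a,b,i,c$ be as in Definition 3, and let $p\ge2$ be the distance between $a$ and $b$. Then $q\ge3$, and we write $\bot$ for the value 2.

*Consensus.* Feed argument $i$ of $g$ through a unary map that sends $0,1,\bot$ to $a_i,b_i,c$. Feed each other argument $j$ with $a_j\ne b_j$ through a map that sends $0,1$ to $a_j,b_j$. Fix the remaining arguments as in $a$. On the output, send $g(a)$ to 0, $g(b)$ to 1, and all other values to $\bot$.

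The resulting gadget takes one argument in $\{0,1,\bot\}$ and $p-1$ bits. It returns 0 if all its arguments are 0, returns 1 if all are 1, and returns $\bot$ otherwise. A chain of these gadgets computes the consensus of $L$ bits for any $L\equiv1\pmod{p-1}$.

*Connectives.* Renaming values before and after the minimum gives the minimum for the order $\bot<0<1$. This is AND on bits, and it returns $\bot$ if either argument is $\bot$. Exchanging 0 and 1 gives a NOT that preserves $\bot$.

*The disguise.* Let $\varphi$ be a formula over AND and NOT with $N$ variables and at most $s$ leaves. Take any $t\ge\max(s,2)$. Given $\Pi$, compute the consensus of every group. Replace the $h$th occurrence of the $j$th variable of $\varphi$ by the consensus of the $h$th group in row $j$, and use the connectives above. Pass each unused consensus through a map that sends $0,1,\bot$ to $1,1,\bot$, and join it to the root by AND. Accept when the root has value 1. Each input occurs once, and any nonconstant group sends $\bot$ to the root. So this is a disguise of $\varphi$ in $\mathcal F_{\mathcal B}$.

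Suppose $\mathcal F_{\mathcal B}$ is learnable. Take $t=\max(s,2)$ and run the learner with failure probability $\delta/2$. Its time $Q$ is polynomial in $NtL/(\epsilon\delta)$. So some admissible $L=O(\log(Nt/(\epsilon\delta)))$ satisfies $Q\,2^{1-L}\le\delta/2$. By Lemma 11, Boolean formulas are learnable.

*The converse.* It suffices to express each member of $\mathcal F_{\mathcal B}$, with symbols encoded in bits, by a Boolean formula of polynomial size. We use the balancing argument of Spira (1971). A tree with $n>k+1$ terminals has a node with between $n/(k+1)$ and $kn/(k+1)$ of them. The root has value $\alpha$ exactly when, for some $\beta\in D$, that node has value $\beta$ and the tree with the node replaced by $\beta$ has value $\alpha$. This expresses the condition through $2q$ conditions on trees with at most $kn/(k+1)$ terminals. The recursion has depth $O(\log n)$, so it yields a formula of polynomial size. •

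Among standard bases, then, difficulty never arises from an interaction between added gates. All non-locking gates of a given fan-in can be used together. The word "standard" cannot be dropped from (b), unless formulas are learnable. For instance, addition modulo 4 alone is learnable by Theorem 10(b), and the standard connectives alone are learnable by Theorem 10(a), but their union is as hard as formulas.

For fixed $q$ and $k$, Eliminate runs in time $n^{O(\lambda)}$. The linear dependence of the exponent on $\lambda$ is necessary if formulas are hard.

**Theorem 13** *Fix $q\ge3$, $k\ge2$, $\lambda\ge2$ and a real number $\theta<\lambda-1$. If $\mathcal F(q,k,\lambda)$ can be learned in time $n^\theta\,\mathrm{poly}(1/\epsilon,1/\delta)$, then Boolean formulas are learnable.*

**Proof:** Use the disguise of Theorem 12 with $L=\lambda$. Compute each consensus with the binary gate that returns the common value of equal arguments and returns $\bot$ otherwise.

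A node inside a group has at most $\lambda$ terminals. Above the groups, every gate is unary or a minimum. The minimum has no lock of length 2, so by Lemma 9 a lock at such a node has only one active child. By induction, all locks have length at most $\lambda$. Thus the disguise lies in $\mathcal F(q,k,\lambda)$.

We have $Qt^{1-L}\le(N\lambda)^\theta\,\mathrm{poly}(1/\epsilon,1/\delta)\,t^{\theta+1-\lambda}$. The exponent of $t$ is a negative constant, so a polynomially large $t\ge\max(s,2)$ makes this at most $\delta/2$. Apply Lemma 11. •

Finally we return to Boolean attributes and let the fan-in grow. With the tree, Tadepalli's algorithm takes time polynomial in $n$ and $2^k$. Without it, both Eliminate and the algorithm of Bshouty, Hancock and Hellerstein (1995a) take time $n^{O(k)}$ for fixed $k$.

A *logarithmic junta* is a function of $N$ bits that depends on at most $\log_2N$ of them. These functions are widely believed to be hard to learn from random examples, and hardness has been derived from cryptographic assumptions (Applebaum, Barak and Wigderson, 2010; see also Vardi, 2026).

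**Theorem 14** *Assume that one-way functions secure against polynomial-size circuits exist. Suppose that Boolean trees with arbitrary gates of fan-in $k$ can be learned without the tree in time polynomial in $n$, $2^k$, $1/\epsilon$ and $1/\delta$. Then logarithmic juntas can be learned in polynomial time from random examples alone, under every distribution.*

**Proof:** Let the assumed time bound be $(2^kn/(\epsilon\delta))^\theta$ for a positive integer $\theta$. Let $f$ be a logarithmic junta on $N$ bits, and put $r=\max(3,\lfloor\log_2N\rfloor)$.

We first use signatures as Angluin and Kharitonov (1995) do. Generate keys with a security parameter $\kappa$ of order $N/(\epsilon\delta)$. For $u\in\{0,1\}^N$, let $W(u)\in\{0,1\}^M$ list $u$, its signature, and the values of all gates in a verification circuit of fan-in 2. Here $M$ is polynomial in $\kappa$.

Define $\varphi(w)=1$ when $w$ describes a correct, accepting verification and its message $u$ satisfies $f(u)=1$. Then $\varphi(W(u))=f(u)$. Also, $\varphi$ is a conjunction of at most $M+1$ constraints, each on at most $r$ bits.

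Put $L=4\theta+4$ and $k=rL$, and let $t$ be the least integer with
$$t\ge\max\Big\{M+1,\ \ 2^{2\theta r},\ \ \frac4\delta\Big(\frac{2L}{\epsilon\delta}\Big)^{\theta}\Big\}.$$
This is polynomial in $N$, $1/\epsilon$ and $1/\delta$.

Given a grouping of $M$ rows, assign a separate group to each occurrence of a variable in a constraint. For each constraint, one gate of fan-in at most $k$ checks that its groups are constant and that their values satisfy it. For each unused group, one gate checks that it is constant. Join all these gates by binary ANDs. This is a disguise of $\varphi$ by Boolean trees on $n=MtL\le Lt^2$ inputs.

With failure probability $\delta/2$, the assumed learner takes
$$Q\le2^{\theta rL}\,t^{2\theta}\Big(\frac{2L}{\epsilon\delta}\Big)^{\theta}\le t^{L/2}\cdot t^{2\theta}\cdot\frac{\delta t}4=\frac\delta4\,t^{L-1}$$
steps. By Lemma 11, we learn $\varphi$ on the distribution of $W(u)$ in polynomial time, with failure probability at most $3\delta/4$, provided that we can answer queries to $\varphi$.

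If a query $w$ is not a correct, accepting verification, answer 0. If it is one, and its message has occurred in an example, answer with that example's label. Otherwise stop, since $w$ contains a forged signature.

For any fixed sequence of labelled messages, a polynomial-size circuit can carry out this simulation using the public key and a signing oracle. So the probability of stopping is negligible in $\kappa$. It is at most $\delta/4$ when $\kappa$ is a sufficiently large constant multiple of $N/(\epsilon\delta)$. Composing the learned circuit with $W$ gives the required approximation to $f$. •

## 6 Discussion and Related Work

The closest earlier result is that of Bshouty, Hancock and Hellerstein (1995a), which builds on Angluin, Hellerstein and Karpinski (1993). It identifies Boolean read-once formulas over gates of constant fan-in $k$, using $O(n^{k+2})$ membership queries and $n$ equivalence queries. Its conclusion is stronger than ours in the Boolean case, since it recovers a formula exactly. Theorem 12 extends its consequence for PAC learning to every finite domain and determines, among standard bases, how far that extension can go.

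Hancock and Hellerstein (1991) and Bshouty, Hancock and Hellerstein (1995b) learn arithmetic read-once formulas from queries that return field elements. Nakamura (2000) learns ordered decision diagrams of width 2 with unknown order. Those algorithms rely on the particular form of their gates. Eliminate uses only the numbers $q$, $k$ and $\lambda$.

Much more is known when the structure is supplied. Tadepalli and Russell (1998) treat wider classes of Boolean gates on a known tree. Gavaldà and Guijarro (1995) learn decision diagrams for a given order, and Capelli et al. (2026) learn their analogue for a given tree. The last result covers the hard targets of Theorem 12 once the tree is revealed. The difficulty of those targets is therefore due to the missing bias.

Learnability has been classified by basis for Boolean formulas with repeated variables (Dalmau, 1999; ten Cate, 2026), and studied algebraically for programs over monoids (Gavaldà and Thérien, 2009). The Boolean classifications rest on the functions that a basis generates under unrestricted composition. That information cannot decide our question, since every standard basis generates all functions on $D$. Fischer, Goldhirsh and Lachish (2012) found a related contrast between Boolean and many-valued read-once formulas in property testing.

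Several ingredients of our proofs are borrowed. Choosing any rule that fits the sample and then applying Occam's razor follows Rivest (1987). Replacing a bottom subformula by representative variables is common in algorithms for read-once formulas. Copying variables is due to Kearns et al. (1987). Checking copies for equality and disabling queries by signatures are due to Angluin and Kharitonov (1995). The main new steps are Lemmas 5 and 6, which let the learner proceed without ever being right about the tree, and the locking criterion, at which the algorithm and the reduction meet.

## 7 Conclusions and Future Work

For finite standard bases, and assuming that Boolean formulas are hard to learn, we have determined when a learner needs to be told the determination tree. It needs the tree exactly when some gate is locking, and this can be read from the gate tables. In all other cases, local rewriting of the examples learns the target in polynomial time under every distribution.

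Eliminate learns the function but does not recover a tree. We do not know whether a tree can always be found efficiently for non-locking bases, or whether the target can be identified exactly with equivalence queries. For bases that lack the standard connectives, Theorem 10 gives sufficient conditions but no full classification. Trees of monotone gates over ordered values, with a threshold at the root, are a natural next case.

## References

Angluin, D., Hellerstein, L., and Karpinski, M., Learning Read-Once Formulas with Queries, *Journal of the ACM*, 40:1, 1993.

Angluin, D. and Kharitonov, M., When Won't Membership Queries Help?, *Journal of Computer and System Sciences*, 50:2, 1995.

Applebaum, B., Barak, B., and Wigderson, A., Public-Key Cryptography from Different Assumptions, In Proceedings of STOC, 2010.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K., Occam's Razor, *Information Processing Letters*, 24:6, 1987.

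Bshouty, N. H., Hancock, T. R., and Hellerstein, L., Learning Boolean Read-Once Formulas over Generalized Bases, *Journal of Computer and System Sciences*, 50:3, 1995a.

Bshouty, N. H., Hancock, T. R., and Hellerstein, L., Learning Arithmetic Read-Once Formulas, *SIAM Journal on Computing*, 24:4, 1995b.

Capelli, F., Choi, Y., Mengel, S., Muñoz, M., and Van den Broeck, G., A Canonical Generalization of OBDD, arXiv:2604.05537, 2026.

Dalmau, V., Boolean Formulas Are Hard to Learn for Most Gate Bases, In Proceedings of ALT, 1999.

Fischer, E., Goldhirsh, Y., and Lachish, O., Testing Formula Satisfaction, In Proceedings of SWAT, 2012.

Gavaldà, R. and Guijarro, D., Learning Ordered Binary Decision Diagrams, In Proceedings of ALT, 1995.

Gavaldà, R. and Thérien, D., An Algebraic Perspective on Boolean Function Learning, In Proceedings of ALT, 2009.

Goldreich, O., *Foundations of Cryptography, Volume II*, Cambridge University Press, 2004.

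Hancock, T. and Hellerstein, L., Learning Read-Once Formulas over Fields and Extended Bases, In Proceedings of COLT, 1991.

Kearns, M., Li, M., Pitt, L., and Valiant, L. G., On the Learnability of Boolean Formulae, In Proceedings of STOC, 1987.

Nakamura, A., Query Learning of Bounded-Width OBDDs, *Theoretical Computer Science*, 241, 2000.

Rivest, R. L., Learning Decision Lists, *Machine Learning*, 2:3, 1987.

Rompel, J., One-Way Functions Are Necessary and Sufficient for Secure Signatures, In Proceedings of STOC, 1990.

Russell, S., *The Use of Knowledge in Analogy and Induction*, Morgan Kaufmann, 1989.

Spira, P. M., On Time-Hardware Complexity Tradeoffs for Boolean Functions, In Proceedings of the Fourth Hawaii International Conference on System Sciences, 1971.

Tadepalli, P., Learning from Queries and Examples with Tree-structured Bias, In Proceedings of the Tenth International Conference on Machine Learning, 1993.

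Tadepalli, P. and Russell, S., Learning from Examples and Membership Queries with Structured Determinations, *Machine Learning*, 32, 1998.

ten Cate, B., Fitting and Learning Basis-Restricted Propositional Formulas, arXiv:2609.08961, 2026.

Vardi, G., Hardness of Learning Juntas and Decision Trees from Subexponential LWE, arXiv:2611.41514, 2026.
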